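\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{A Gish--Pierce Theorem for\\Multiple Descriptions at Low Redundancy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the price of scalar quantization in $K$-description coding at high resolution and low redundancy, for squared error with individual and central receivers. The source is any stationary process with finite variance and finite differential entropy rate, and the quantizer may be followed by arbitrary lossless block coding. For every fixed $K$, the least sum rate exceeds the Gaussian rate-distortion bound by $0.255$ bit in total. This is $1.53$ dB in the distortion product, against $3.07$, $4.20$ and $5.10$ dB for the lattice index assignment with $K=2,3,4$. The value is attained by labeling the central cells with points of a translated $A_{K-1}$ lattice, used with Gaussian multiplicities, and no causal code does better. We also determine the loss uniformly in $K$. If the ratio of side to central distortion is $(K-1)\rho^K$, the least high-resolution loss is $(1+o(1))[\frac12\log(\pi e/6)+Ke^{-2\pi\rho/e}]$ nats as $\rho\to\infty$.
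\end{abstract}

\section{Introduction}

\IEEEPARstart{W}{hen} lost packets cannot be resent in time, a signal can be protected by multiple-description coding. The encoder sends $K$ descriptions. Each gives a coarse reconstruction on its own, and together they give a fine one. Practical encoders use scalar quantization followed by entropy coding, so one would like to know what this restriction costs.

For one description the answer is the theorem of Gish and Pierce \cite{GP,KV}. At high resolution the cost is $\frac12\log_2(\pi e/6)\approx0.255$ bit, or $1.53$ dB. Linder and Zamir \cite{LZ06} showed that no causal code does better. For several descriptions the usual measure is the product of the central and side distortions, compared with the Gaussian rate-distortion bound \cite{Oz,WV,Zamir,ZOKK}.

The entropy-coded two-description quantizers of \cite{V93,VD} are $3.07$ dB from this bound \cite{VB}, twice the single-description gap. Unequal central cells reduce the gap to $2.67$ dB \cite{TH04}, and successive quantization reduces it to $2.596$ dB \cite{CTBH}. Other improvements on $3.07$ dB come from the assignments of \cite{BC} and from the two-stage quantizer of \cite{TH05} as enhanced in \cite{LZhu}. We know of no scalar scheme that was shown to reach $1.53$ dB at low redundancy.

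Lattice index assignments \cite{VSS} were extended to $K$ descriptions in \cite{OJH,HW}. Zhang, Klejsa and Kleijn \cite{ZKK} staggered the $K$ side quantizers and labeled the central points with the shortest vectors of a translated $A_{K-1}$ lattice. They proved that this labeling is optimal among one-to-one labelings of those quantizers, under an averaging decoder. Its gap to the bound grows without limit in $K$.

This paper finds the best performance over all scalar quantizers, and more generally over all causal codes, when arbitrary lossless block coding may follow the quantizer. We consider stationary sources with finite variance and finite differential entropy rate, and we constrain the individual and central mean squared errors. At high resolution and low redundancy, the least gap is $1.53$ dB for every fixed $K$. The Gish--Pierce loss is therefore paid once, however many descriptions there are. When $K$ is allowed to grow, a second term appears, and we determine it with its exact constant (Theorem~\ref{thm:main}). For the memoryless Gaussian source the $1.53$ dB result also holds at fixed side distortion (Theorem~\ref{thm:gauss}).

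The scheme keeps the side quantizers of \cite{ZKK}, but several central cells may share a label. The number of cells per label follows a discrete Gaussian law on the translated $A_{K-1}$ lattice. The remaining ambiguity is resolved by a digit whose radix depends on the label. Sharing a refinement among the descriptions goes back to \cite{EGC} and is used in \cite{FZ,TH05}. Gaussian weights on a lattice are familiar from signal shaping \cite{KP}, and using the fine position of the sample in place of randomness resembles bits-back coding \cite{FH}.

For fixed $K$, the lower bound is a direct combination of the arguments of \cite{Oz,WV} and \cite{GP,LZ06}. For growing $K$ we need a new inequality, which limits how nearly Gaussian the error of a causal quantizer of given entropy can be (Proposition~\ref{prop:soft}). Its proof uses an auxiliary function in the manner of the linear programming bounds for energy \cite{CK}.

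\section{Preliminaries}

Logarithms are natural. The source $(X_t)_{t\in\Z}$ is real and stationary, with finite variance and finite differential entropy rate $h=\lim_n h(X^n)/n$, where $X^n=(X_1,\ldots,X_n)$. Following \cite{NG}, a \emph{causal reproduction} is a sequence $(U_t)_{t\ge1}$ in which $U_t$ is a function of $X^t$ with countable range. Its distortion is $\limsup_n\frac1n\E\|X^n-U^n\|^2$.

Let $K\ge2$. A \emph{causal $K$-description code} consists of causal side reproductions $U_0,\ldots,U_{K-1}$, a causal central reproduction $U_c$, and, for each $n$, discrete functions $S_0,\ldots,S_{K-1}$ of $X^n$ called descriptions. The description $S_i$ must determine $U_i^n$, and all descriptions together must determine $U_c^n$. The sum rate is
\[
R=\limsup_n\frac1n\sum_{i=0}^{K-1}H(S_i).
\]
The code is \emph{scalar} if every reproduction is a fixed function of the current sample. We write $R^*(D_1,D_K)$ for the infimum of $R$ over causal codes with side distortions at most $D_1$ and central distortion at most $D_K$.

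The reference rate is
\begin{equation}
R_0=Kh-\frac12\log\Big[(2\pi e)^K\frac{K^K}{(K-1)^{K-1}}D_KD_1^{K-1}\Big].
\label{eq:R0}
\end{equation}
For a memoryless Gaussian source, this is the least sum rate of unrestricted block codes, up to a term that vanishes as $D_1\to0$ and $D_K/D_1\to0$ \cite{WV,ZOKK}. We call $R-R_0$ the \emph{loss}. A loss $\Gamma$ multiplies the product $D_KD_1^{K-1}$ by $e^{2\Gamma}$, and figures in dB refer to this factor. We put
\begin{equation}
\gamma=\frac12\log\frac{\pi e}{6},\qquad
\rho=\Big(\frac{D_1}{(K-1)D_K}\Big)^{1/K},\qquad
\tau_0=\frac{2\pi\rho}{e}.
\label{eq:rho}
\end{equation}
Low redundancy means that $\rho$ is large.

Multiplying both distortions by $1+\epsilon$ leaves $\rho$ unchanged and lowers $R_0$ by $\frac K2\log(1+\epsilon)$. Hence, when $D_1\to0$ with $K$ fixed, a construction need only meet the constraints within a factor $1+o(1)$. Likewise, a lower bound may assume that they hold strictly.

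The following estimate gives the rate of a side quantizer. It is also used in the lower bound.

\begin{proposition}\label{prop:ent}
There is a function $\delta$, depending only on the source, with $\delta(\epsilon)\to0$ as $\epsilon\to0$ and the following property. If a causal reproduction $U$ has distortion at most $\epsilon^2$ and takes values in a translate of $\Delta\Z$ with $\Delta\le\epsilon$, then
\[
\limsup_n\tfrac1nH(U^n)\le h-\log\Delta+\delta(\epsilon).
\]
\end{proposition}

The proof is in Appendix~\ref{app:ent}.

\section{Index Assignment}

We recall the staggered quantizers and then attach a scalar code to every probability distribution on their labels. After that we choose the distribution.

\subsection{Side and Reference Quantizers}

As in \cite{ZKK}, the reference quantizer is $\zeta\Z$ and the $i$th side codebook is $\zeta\mathcal A_i$, where
\[
\mathcal A_i=K\Z+i-\tfrac{K-1}{2}.
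\]
Indices are read modulo $K$, so that $\mathcal A_{i+1}=\mathcal A_i+1$. Every tuple in $\mathcal A_0\times\cdots\times\mathcal A_{K-1}$ has an integer centroid. The tuples with centroid zero form a scaled and translated $A_{K-1}$ lattice,
\[
\mathcal T=\Big\{\lambda:\ \lambda_i\in\mathcal A_i,\ \sum_i\lambda_i=0\Big\}.
\]
The tuples with centroid $z$ are $(z+\lambda_{i-z})_{i=0}^{K-1}$ with $\lambda\in\mathcal T$.

\subsection{Construction of a Weighted Labeling Function}

Let $P$ be a probability distribution on $\mathcal T$ with finite support, and let $M\ge1$ be real. Divide $[-\frac12,\frac12)$ into intervals $I_\lambda$ of length $P(\lambda)$. Divide each $I_\lambda$ into
\[
M_\lambda=\lceil MP(\lambda)\rceil
\]
equal central cells. A sample $x=\zeta(z+y)$, with $z\in\Z$ and $y\in I_\lambda$, is reproduced by side decoder $i$ as $\zeta(z+\lambda_{i-z})$. The central decoder outputs the midpoint of the central cell containing the sample. The position of that cell within $I_\lambda$ is a \emph{refinement digit} in $\{0,\ldots,M_\lambda-1\}$.

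Description $i$ consists of $U_i^n$ and one integer $B_i$. This is the mixed-radix number formed by the refinement digits at the times $t\equiv i\pmod K$. The central decoder recovers $z$ and $\lambda$ at every time from the side reproductions. It then knows all the radices and can unpack the digits.

If $M$ is an integer and $P$ is uniform on $M$ shortest vectors of $\mathcal T$, then every radix is one and we recover the assignment of \cite{ZKK}. For general $P$, with $\lambda\sim P$, define
\begin{align*}
d(P)&=\frac1{12}+\frac1K\E\|\lambda\|^2,\qquad
\varepsilon(P,M)=\E\log\Big(1+\frac1{MP(\lambda)}\Big),\\
\Phi(P)&=\frac{K-1}{2}\log\frac{2\pi e\,d(P)}{K(K-1)}-\frac12\log K-H(P).
\end{align*}

\begin{proposition}\label{prop:code}
Fix $K$ and a distribution $P$ on $\mathcal T$ with $d(P)$ and $H(P)$ finite. Let
\begin{equation}
D_1=\zeta^2d(P),\qquad D_K=\frac{\zeta^2}{12M^2}.
\label{eq:dist}
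\end{equation}
As $\zeta\to0$, uniformly in $M\ge1$, scalar codes meet these distortion constraints with loss at most
\begin{equation}
\gamma+\Phi(P)+\varepsilon(P,M)+o(1).
\label{eq:loss}
\end{equation}
The term $\varepsilon$ can be omitted if all $MP(\lambda)$ are integers.
\end{proposition}

\begin{IEEEproof}
Suppose first that $P$ has finite support. Since $X_1$ has a density, $X_1/\zeta$ modulo $K$ tends to the uniform law in total variation. Consider the squared side errors divided by $\zeta^2$, the squared central error divided by $\zeta^2/M^2$, and $\log(M_\lambda/M)$. These are $K$-periodic functions of $X_1/\zeta$, bounded uniformly in $M$. Their means can therefore be computed under the uniform law, with error $o(1)$.

Over one period, side decoder $i$ uses every coordinate of $\lambda$ once. Since $\sum_j\lambda_j=0$,
\[
\frac1K\sum_j(y-\lambda_j)^2=y^2+\frac1K\|\lambda\|^2 .
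\]
Each side distortion is thus $(1+o(1))\zeta^2d(P)$. The central cells have length at most $\zeta/M$, so the central distortion is at most $(1+o(1))\zeta^2/(12M^2)$.

The integer $B_i$ can be written with $\lceil\sum_{t\equiv i}\log_2M_{\lambda(t)}\rceil$ bits, and this length takes $O(n)$ values. Hence $H(B_i)\le\frac nK\E\log M_{\lambda(1)}+O(\log n)$. By Proposition~\ref{prop:ent}, every description has rate at most
\[
h-\log(K\zeta)+\frac1K\sum_\lambda P(\lambda)\log M_\lambda+o(1).
\]
Since $M_\lambda\le1+MP(\lambda)$, the sum is at most $\log M-H(P)+\varepsilon(P,M)$. It equals $\log M-H(P)$ in the integer case. Adding the $K$ rates and subtracting (\ref{eq:R0}) gives (\ref{eq:loss}).

For infinite support, condition $P$ on finite sets increasing to $\mathcal T$. Then $d$ converges. So does $\varepsilon-H=\sum_\lambda P(\lambda)\log(P(\lambda)+1/M)$, uniformly in $M\ge1$, because $|\log(P(\lambda)+1/M)|\le\log(2/P(\lambda))$ and $H(P)<\infty$.
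\end{IEEEproof}

\subsection{Properties of the Gaussian Weights}

To make $\Phi$ small, we maximize the entropy for a given second moment. For $\tau>0$ let
\[
P_\tau(\lambda)=\frac{e^{-\|\lambda\|^2/(2v)}}{Z(\tau)},\qquad v=\frac{K^2\tau}{4\pi^2},
\]
where $Z(\tau)$ is the normalizing sum. It is a value of the theta series considered in \cite{ZKK}, where expressions for $K\ge5$ were left open. After a change of variable and removal of its leading power, that series is the generating function of the $K$-core partitions, which has a product formula \cite{GKS}. We need the modular transform of that formula. Put
\[
\phi(\tau)=-\sum_{j\ge1}\log(1-e^{-j\tau}),\qquad \psi(\tau)=K\phi(\tau)-\phi(K\tau).
\]
Note that $0\le\psi\le K\phi$, and that $\phi(\tau)\sim e^{-\tau}$ as $\tau\to\infty$.

\begin{proposition}\label{prop:theta}
We have $Z(\tau)=Z_0(\tau)e^{-\psi(\tau)}$, where $Z_0(\tau)=K^{-1/2}(\tau/2\pi)^{(K-1)/2}$.
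\end{proposition}

A direct proof is in Appendix~\ref{app:theta}. The formula controls both excess terms in (\ref{eq:loss}).

\begin{proposition}\label{prop:gibbs}
For all $K\ge2$ and $\tau>0$,
\begin{equation}
\Phi(P_\tau)\le K\phi(\tau)+\frac{\pi^2}{6K\tau}.
\label{eq:Phi}
\end{equation}
Suppose further that $\tau$ exceeds a suitable absolute constant and that $\tau\le\tau_0$. Let $M$ be given by (\ref{eq:rho}) and (\ref{eq:dist}) with $P=P_\tau$. Then $M\ge1$, and for $0<s\le\frac12$,
\begin{equation}
\varepsilon(P_\tau,M)\le\frac1s\exp\Big\{-\frac K2\Big[s\log\frac{\tau_0}{\tau}-s^2-2\phi(\tau)\Big]\Big\}.
\label{eq:eps}
\end{equation}
\end{proposition}

\begin{IEEEproof}
Let $\chi=-\tau\psi'(\tau)$, so that $0\le\chi\le K\tau|\phi'(\tau)|$. Differentiating $\log Z$ gives
\[
\frac{\E\|\lambda\|^2}{2v}=\frac{K-1}{2}+\chi,\qquad
H(P_\tau)=\frac{K-1}{2}\log\frac{e\tau}{2\pi}-\frac12\log K-\psi+\chi .
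\]
It follows that $d(P_\tau)=\beta v(K-1)/K$, where
\[
\beta=1+\frac1{K-1}\Big(2\chi+\frac{\pi^2}{3K\tau}\Big).
\]
Therefore $\Phi(P_\tau)=\frac{K-1}2\log\beta+\psi-\chi$, and $\log\beta\le\beta-1$ yields (\ref{eq:Phi}).

As $\tau\to\infty$ we have $\beta\to1$ uniformly in $K$, so we may assume $\beta\le\pi e/6$. From (\ref{eq:rho}) and (\ref{eq:dist}), $M^2=\pi^2\rho^K/(3\beta K\tau)$. This is at least $\rho^{K-1}/K$, which is at least one when $\rho\ge2$. Moreover,
\begin{equation}
\frac{M^2}{Z_0(\tau)^2}=\frac{\pi e}{6\beta}\,e^{K-1}\Big(\frac{\tau_0}{\tau}\Big)^K\ge e^{K-1}\Big(\frac{\tau_0}{\tau}\Big)^K .
\label{eq:MZ}
\end{equation}
The inequality $\log(1+y)\le y^s/s$ and Proposition~\ref{prop:theta} give
\[
\varepsilon(P_\tau,M)\le\frac{Z(\tau/(1-s))}{sM^sZ(\tau)^{1-s}}
\le\frac1s\Big(\frac{Z_0(\tau)}M\Big)^s(1-s)^{-(K-1)/2}e^{K\phi(\tau)} .
\]
Now use (\ref{eq:MZ}) and $-\log(1-s)\le s+s^2$.
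\end{IEEEproof}

\section{Evaluation of the Index Assignment}

We first bound the sum rate of an arbitrary causal code from below. We then show that the weighted labeling meets the bound, and finally compare it with the one-to-one labeling.

\subsection{A Lower Bound for Causal Codes}

Following Ozarow \cite{Oz}, let $Y_t=X_t+N_t$, where the $N_t$ are i.i.d.\ centered Gaussian variables of variance $\nu$, independent of the source. Every code satisfies
\begin{align}
\sum_iH(S_i)&=\sum_iI(S_i;Y^n)+\sum_iH(S_i|Y^n)\nonumber\\
&\ge\sum_iI(U_i^n;Y^n)+H(U_c^n|Y^n)\nonumber\\
&\ge H(U_c^n)+(K-1)h(Y^n)+\frac n2\log(2\pi e\nu)-\sum_ih(Y^n|U_i^n).
\label{eq:oz}
\end{align}
The last step uses $I(U_c^n;Y^n)\le I(X^n;Y^n)$. The first term in (\ref{eq:oz}) is controlled by the single-description theorem.

\begin{proposition}[\cite{GP,LZ06}]\label{prop:hard}
Every causal reproduction $U$ with distortion less than $D$ satisfies
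\[
\liminf_n\tfrac1nH(U^n)\ge h-\tfrac12\log(12D)-o(1)
\]
as $D\to0$, where the error term depends only on $D$ and the source.
\end{proposition}

The last term in (\ref{eq:oz}) is at most the entropy of Gaussian errors with the same variance. The next result shows that causal reproductions of limited entropy fall short of this value by a definite amount.

\begin{proposition}\label{prop:soft}
There are absolute constants $C$ and $\Omega_0$ with the following property. Fix $\Omega\ge\Omega_0$. Let $U_0,\ldots,U_{K-1}$ be causal reproductions such that
\[
\limsup_n\frac1n\E\|Y^n-U_i^n\|^2<\sigma^2\ \text{ for all } i,\qquad
\limsup_n\frac1{Kn}\sum_iH(U_i^n)<h+\log\frac{\Omega}{2\pi\sigma}.
\]
Then, as $\sigma\to0$,
\[
\limsup_n\frac1{Kn}\sum_ih(Y^n|U_i^n)\le\frac12\log(2\pi e\sigma^2)-\Big(1-\frac C\Omega\Big)e^{-\Omega^2}+o(1),
\]
where the error term depends only on $\sigma$, $\Omega$ and the source.
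\end{proposition}

Both propositions are proved in Appendix~\ref{app:soft}.

\subsection{Optimality for the $K$-description Case}

For fixed $K$ and $\rho$, let $\Gamma^-(K,\rho)$ and $\Gamma^+(K,\rho)$ be the lower and upper limits of $R^*-R_0$ as $D_1\to0$.

\begin{theorem}\label{thm:main}
Let the source be stationary, with finite variance and finite differential entropy rate.

(a) For every fixed $K\ge2$, if $D_1\to0$ and $D_K/D_1\to0$, then
\[
R^*(D_1,D_K)-R_0\longrightarrow\frac12\log\frac{\pi e}6 .
\]

(b) As $\rho\to\infty$, uniformly in $K\ge2$,
\[
\Gamma^\pm(K,\rho)=(1+o(1))\Big[\frac12\log\frac{\pi e}6+Ke^{-2\pi\rho/e}\Big].
\]

In both parts the upper bound is attained by scalar codes.
\end{theorem}

\begin{IEEEproof}
\emph{Upper bounds.} For (a), fix $\tau$ and apply Proposition~\ref{prop:code} to $P_\tau$. Here $M\to\infty$, so $\varepsilon(P_\tau,M)\to0$ by dominated convergence. The upper limit of the loss is at most $\gamma+\Phi(P_\tau)$. Now let $\tau\to\infty$ and use (\ref{eq:Phi}).

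For (b), Proposition~\ref{prop:code} gives $\Gamma^+\le\gamma+\Phi(P_\tau)+\varepsilon(P_\tau,M)$. We apply Proposition~\ref{prop:gibbs} in two cases, with $\tau_0\to\infty$.

If $K\le\tau_0^6$, take $\tau=\sqrt{\tau_0}$ and $s=\frac12$. The right sides of (\ref{eq:Phi}) and (\ref{eq:eps}) both tend to zero uniformly.

If $K>\tau_0^6$, take $s=\tau_0^{-2}$ and $\tau=\tau_0e^{-2s}$. Then $0\le\tau_0-\tau\le2/\tau_0$, so (\ref{eq:Phi}) gives $\Phi(P_\tau)\le(1+o(1))Ke^{-\tau_0}+o(1)$. The bracket in (\ref{eq:eps}) equals $s^2-2\phi(\tau)$, which is eventually at least $s^2/2$. Thus $\varepsilon\le\tau_0^2e^{-\tau_0^2/4}\to0$.

\emph{Lower bounds.} Consider a code that meets the distortion constraints strictly. Put
\[
\nu=\frac{D_1}{K-1},\qquad \sigma^2=D_1+\nu=K\nu .
\]
In this notation (\ref{eq:R0}) reads
\begin{equation}
R_0=Kh-\frac12\log(2\pi eKD_K)-\frac{K-1}2\log(2\pi e\sigma^2)
=K\Big[h+\log\frac{\sqrt{\tau_0}}{2\pi\sigma}\Big].
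\label{eq:R0b}
\end{equation}
Insert $h(Y^n)\ge h(X^n)\ge nh$ and Proposition~\ref{prop:hard} into (\ref{eq:oz}). As $D_K\to0$, this gives
\begin{equation}
R-R_0\ge\gamma+K\Big[\frac12\log(2\pi e\sigma^2)-\limsup_n\frac1{Kn}\sum_ih(Y^n|U_i^n)\Big]-o(1).
\label{eq:conv}
\end{equation}
The bracket is nonnegative, since $\E\|Y^n-U_i^n\|^2\le n\sigma^2$ for large $n$. This proves (a). It also proves (b) for $K\le\tau_0^6$, where $Ke^{-\tau_0}\to0$.

Let $K>\tau_0^6$. For large $\tau_0$ we have $K\tau_0^{-2}\ge\gamma+Ke^{-\tau_0}$, so it remains to treat codes with $R-R_0<K\tau_0^{-2}$. Since $H(U_i^n)\le H(S_i)$, equation (\ref{eq:R0b}) shows that these codes satisfy the hypotheses of Proposition~\ref{prop:soft} with $\Omega^2=\tau_0\exp(2\tau_0^{-2})$. By (\ref{eq:conv}), their loss as $D_1\to0$ is at least $\gamma+K(1-C/\Omega)e^{-\Omega^2}-o(1)$. Finally, $\Omega^2-\tau_0\to0$ as $\tau_0\to\infty$.
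\end{IEEEproof}

Part (b) locates the point at which a single Gish--Pierce loss stops being enough. If $K\to\infty$ and $\rho=\frac e{2\pi}(\log K+c)$ with $c$ fixed, the least high-resolution loss tends to $\gamma+e^{-c}$.

\subsection{The Gaussian Source at Fixed Side Distortion}

For the memoryless Gaussian source, only the central quantizer needs to have high resolution.

\begin{theorem}\label{thm:gauss}
Let the source be i.i.d.\ standard Gaussian. Fix $K\ge2$ and $0<D_1<1-1/K$. As $D_K\to0$,
\[
R^*(D_1,D_K)=\frac12\log\frac1{D_K}+J(D_1)+\gamma+o(1),\qquad
J(D)=\frac12\log\frac{(K-1)^{K-1}}{K^KD^{K-1}(1-D)} .
\]
The upper bound is attained by scalar codes.
\end{theorem}

Without $\gamma$, the right side is the least sum rate of unrestricted block codes in the same limit \cite{WV}.

\begin{IEEEproof}
For the lower bound, use (\ref{eq:oz}) with $\nu=D_1/(K-1-KD_1)$ and $h(Y^n)=\frac n2\log2\pi e(1+\nu)$. Apply Proposition~\ref{prop:hard} to the first term and the Gaussian entropy bound to the last. The claim follows because $\nu(1+\nu)^{K-1}/(D_1+\nu)^K=e^{2J(D_1)}$.

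For the upper bound, take $D<D_1$. Let $(W_i)$ be an exchangeable centered Gaussian vector, independent of the sample $X$, with $\sum_iW_i=0$ and $\E W_i^2=D(1-D)$. The variables $(1-D)X+W_i$ have distortion $D$. Their correlation matrix has the eigenvalue $K(1-D)$ once and the eigenvalue $KD/(K-1)$ with multiplicity $K-1$. The relative entropy of their joint law from the product of its marginals is therefore $J(D)$. Round each variable to finitely many values, keeping the distortions below $D_1$. By data processing, the resulting vector $U'$ satisfies $\sum_iH(U_i')-H(U')\le J(D)$.

Partition the line into finitely many intervals $I$, and split each $I$ into subintervals of probabilities $\Pr(X\in I,U'=u)$. This defines a step function $U$ of $X$ that has the same joint law with $I$ as $U'$ has. In particular, $U$ and $U'$ have the same law. They are bounded, so the distortions of $U$ are below $D_1$ once $\E|X-\E[X|I]|$ is small enough.

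Let $U_c$ be a uniform quantizer of step $\Delta\to0$. Its distortion is $(1+o(1))\Delta^2/12$. Also $H(U|U_c)\to0$, because $U$ has finitely many steps. Send $U_i^n$ in description $i$, and append to one description a prefix codeword for $U_c^n$ given $U^n$. The sum rate is at most
\[
\sum_iH(U_i)+H(U_c|U)\le J(D)+H(U_c)+H(U|U_c)\le J(D)+h-\log\Delta+o(1).
\]
Now let $D\uparrow D_1$.
\end{IEEEproof}

\subsection{Numerical Comparison}

For fixed $K$ and $M\to\infty$, the distortion formulas of \cite{ZKK} give the loss
\[
\gamma+\frac{K-1}{2}\log\big(2\pi e\,G(S_{K-1})\big),
\]
where $G(S_{K-1})$ is the normalized second moment of a ball in dimension $K-1$. This is $3.07$, $4.20$, $5.10$ and $7.96$ dB for $K=2,3,4$ and $9$, and it grows like $\frac12\log K$ nats. The second term comes from using the labels in a ball with equal probability. The Gaussian weights remove it.

Small multiplicities already give much of the gain. For $K=2$, the set $\mathcal T$ contains one label with $|\lambda_0-\lambda_1|=j$ for each $j=1,3,5,\ldots$. Use this label for $M_j$ central cells, and put $M=\sum_jM_j$ and $P(j)=M_j/M$. The central quantizer is then uniform. By Proposition~\ref{prop:code}, the high-resolution distortion product exceeds the reference by at most the factor
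\begin{equation}
\Big(\frac{\pi e}{6}\Big)^2\,\frac{1+3\E j^2}{4}\,e^{-2H(P)} .
\label{eq:two}
\end{equation}
Table~\ref{tab} evaluates (\ref{eq:two}). Multiplying all $M_j$ by a common integer increases $D_1/D_2$ and leaves the gap unchanged.

\begin{table}[h]
\centering
\caption{High-resolution gap of two-description labelings}
\label{tab}
\begin{tabular}{lcc}
\hline
$(M_1,M_3,M_5,\ldots)$ & $D_1/D_2$ & Gap (dB)\\
\hline
$(1,\ldots,1)$, as in \cite{ZKK} & $4M^4$ & 3.07\\
$(2,1)$ & 108 & 2.31\\
$(3,1)$ & 160 & 2.16\\
$(8,5,2,1)$ & 7552 & 1.81\\
$(16,14,10,6,3,1)$ & 160000 & 1.69\\
Limit in Theorem~\ref{thm:main}(a) & $\to\infty$ & 1.53\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}

At high resolution and low redundancy, scalar quantization followed by lossless coding costs $\frac12\log(\pi e/6)$ in the sum rate for any fixed number of descriptions. Staggered side quantizers with Gaussian weights on the $A_{K-1}$ labels attain this value. They remain asymptotically optimal among causal codes when $K$ grows, where the extra term $Ke^{-2\pi\rho/e}$ cannot be avoided.

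We have not determined the exact loss at a fixed value of $\rho$, and we have not treated constraints on intermediate subsets of descriptions. The construction also packs refinement digits across samples. For the narrower class in which the $K$ indices of a sample must identify its central cell and each index is entropy coded separately, our results give only the lower bounds.

\appendices

\section{Proof of Proposition~\ref{prop:ent}}\label{app:ent}

Add to each $U_t$ an independent variable uniform on $[-\Delta/2,\Delta/2)$, and call the result $\tilde U_t$. Then $h(\tilde U^n)=H(U^n)+n\log\Delta$, and $\E\|\tilde U^n-X^n\|^2\le2n\epsilon^2$ for large $n$. Let $Y^n$ be $X^n$ plus independent white Gaussian noise of variance $\epsilon$. By data processing and the Gaussian entropy bound,
\[
h(\tilde U^n)\le I(X^n;Y^n)+h(\tilde U^n|Y^n)\le h(Y^n)+\frac n2\log(1+2\epsilon).
\]
For every $m$, stationarity gives $\lim_nh(Y^n)/n\le h(Y^m)/m$. Since $X^m$ has finite variance and finite differential entropy, $h(Y^m)\to h(X^m)$ as $\epsilon\to0$ \cite{LZ94}. Letting $m\to\infty$ completes the proof. \hfill$\blacksquare$

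\section{Proof of Proposition~\ref{prop:theta}}\label{app:theta}

Let $\vartheta_i(x)=\sum_{u\in\mathcal A_i}e^{-(x-u)^2/(2v)}$. Grouping the tuples by their centroids gives
\[
\prod_i\vartheta_i(x)=Z(\tau)\sum_{z\in\Z}e^{-K(x-z)^2/(2v)} .
\]
The mean of this function over a period is $Z(\tau)\sqrt{K\tau/2\pi}$.

We compute the mean in a second way. Put $q=e^{-\tau}$ and $y_i=\exp\{2\pi\mathrm i(x-i+\frac{K-1}2)/K\}$, where $\mathrm i$ is the imaginary unit. Poisson summation and the Jacobi triple product give
\[
\vartheta_i(x)=\sqrt{\frac\tau{2\pi}}\sum_{k\in\Z}q^{k^2/2}y_i^k
=\sqrt{\frac\tau{2\pi}}\prod_{j\ge1}(1-q^j)\,|1+q^{j-1/2}y_i|^2 .
\]
The $y_i$ are the $K$th roots of $(-1)^{K-1}e^{2\pi\mathrm ix}$, so $\prod_i(1+ay_i)=1+a^Ke^{2\pi\mathrm ix}$ for every $a$. Hence
\[
\prod_i\vartheta_i(x)=\Big(\frac\tau{2\pi}\Big)^{K/2}e^{-K\phi(\tau)}\prod_{j\ge1}|1+q^{K(j-1/2)}e^{2\pi\mathrm ix}|^2 .
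\]
By the triple product with $q^K$ in place of $q$, the last product has mean $e^{\phi(K\tau)}$. Equating the two means proves the formula. \hfill$\blacksquare$

\section{Proofs of Propositions~\ref{prop:hard} and \ref{prop:soft}}\label{app:soft}

\subsection{Reduction to a Circle}

We treat both propositions together. For Proposition~\ref{prop:hard}, take a single reproduction, $N_t=0$ and $\sigma^2=D$. We may assume that $H(U_i^n)$ is finite. Draw $i$ and $t\in\{1,\ldots,n\}$ uniformly, independently of everything else, and put
\[
V=(i,t,U_i^{t-1}),\qquad U=U_{i,t}/\sigma,\qquad Y=Y_t/\sigma,\qquad h'=h-\log\sigma .
\]
For large $n$ we have $\E(Y-U)^2\le1$. By the chain rule, the average of $H(U_i^n)/n$ over $i$ equals $H(U|V)$. The average of $h(Y^n|U_i^n)/n$ is at most $h(Y|U,V)+\log\sigma$.

Fix a positive integer $\Lambda$ and a multiple $\ell$ of $\Lambda$. Let $W=(V,\lfloor U/\ell\rfloor)$. Writing $p(\cdot|W)$ for the conditional probability of the realized value, define the random variables
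\[
a=\ell\,p(U|W),\qquad b=\frac\ell\Lambda\,p(\lfloor U/\Lambda\rfloor\,|W),\qquad r=\min(1,1/b).
\]
Given $W=w$, let $\mu_w$ be the measure on the circle $\R/\ell\Z$ with mass $a$ at each value of $U$. Let $\mu_w'$ be the measure with masses $ar$. Then $\mu_w$ has total mass $\ell$, and $\mu_w'\le\mu_w$. Moreover, $\mu_w'$ has mass at most $\Lambda$ on every interval $[j\Lambda,(j+1)\Lambda)$. In particular $ar\le\Lambda$.

In this appendix, $o(1)$ refers to letting first $n\to\infty$, then $\sigma\to0$ and then $\ell\to\infty$, with $\Lambda$ and $\Omega$ fixed. After the first limit, the bounds on these terms do not depend on the code.

\begin{lemma}\label{lem:loc}
Let $\eta=5\Lambda^{-1/4}$. Then
\begin{equation}
\E\log a\ge h'-H(U|V)-o(1),\qquad \E\log(1/r)\le\eta+o(1).
\label{eq:loc}
\end{equation}
There is also a variable $\tilde Y$, uniform on $\R/\ell\Z$ and independent of $W$, that equals $Y$ modulo $\ell$ with probability $1-o(1)$.
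\end{lemma}

\begin{IEEEproof}
By causality, $V$ is a function of $(i,t,X^{t-1})$. Thus $h(Y|V)\ge h'$. For $L\in\{\Lambda,\ell\}$, let $I$ be the interval $[jL,(j+1)L)$ containing $U$. Comparing the conditional law of $Y$ with the density proportional to $\exp\{-\operatorname{dist}(y,I)/\sqrt L\}$ gives
\[
h(Y|V,\lfloor U/L\rfloor)\le\log(L+2\sqrt L)+\E|Y-U|/\sqrt L\le\log L+3/\sqrt L .
\]
Consequently $H_L:=H(\lfloor U/L\rfloor\,|V)+\log L\ge h'-3/\sqrt L$. Proposition~\ref{prop:ent}, applied to the reproductions $\sigma\ell\lfloor U_{i,t}/(\sigma\ell)\rfloor$, gives $H_\ell\le h'+o(1)$. The first claim follows from $\E\log a=H_\ell-H(U|V)$.

Similarly, $\E\log b=H_\ell-H_\Lambda\le3/\sqrt\Lambda+o(1)$. The quantity $\E\log b$ is the conditional relative entropy of $\lfloor U/\Lambda\rfloor$, given $W$, from the uniform law on its $\ell/\Lambda$ possible values. The quantity $\E(1/b-1)_+$ is at most the corresponding total variation distance. By Pinsker's inequality,
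\[
\E\log(1/r)\le\E\log b+\E(1/b-1)_+\le\E\log b+\sqrt{\tfrac12\E\log b}\le\eta+o(1).
\]

Since $h$ is finite, $X_1$ has a conditional density $f$ given the infinite past. Translation is continuous in $L^1$, so by dominated convergence
\[
\omega(\epsilon):=\sup_{|z|\le\epsilon}\E\int|f(x+z)-f(x)|\,dx\longrightarrow0\qquad(\epsilon\to0).
\]
The conditional density of $\sigma Y$ given $V$ is a mixture of translates of such densities. Replace the conditional density of $Y$ by its average on each interval $[j\ell,(j+1)\ell)$. This changes it by at most $2\omega(\sigma\ell)$ in mean $L^1$ norm. Hence, with $W'=(V,\lfloor Y/\ell\rfloor)$, the law of $(W',Y\bmod\ell)$ is within $\omega(\sigma\ell)$ in total variation of the product of the law of $W'$ and the uniform law. Also,
\[
\Pr(W\ne W')\le\Pr(|Y-U|>\sqrt\ell)+\Pr(\operatorname{dist}(Y,\ell\Z)\le\sqrt\ell)
\le\frac1\ell+\frac2{\sqrt\ell}+\omega(\sigma\ell).
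\]
So the law of $(W,Y\bmod\ell)$ is within $o(1)$ of the product of the law of $W$ and the uniform law. A maximal coupling conditional on $W$ gives $\tilde Y$.
\end{IEEEproof}

\subsection{Proof of Proposition~\ref{prop:hard}}

Let $\varrho$ be the distance on the circle from $\tilde Y$ to $U$, truncated at $\Lambda$. Then $\E\varrho^2\le1+o(1)$. Given $(W,U)$, the density of $\tilde Y$ is at most $1/a\le1/(ar)$. Since $ar\le\Lambda$, the conditional mean of $\varrho^2$ is at least $(ar)^2/12$. Jensen's inequality now gives $\E\log(ar)\le\frac12\log12+o(1)$. By (\ref{eq:loc}),
\[
H(U|V)\ge h'-\tfrac12\log12-\eta-o(1).
\]
Since $\Lambda$ is arbitrary, the proposition follows. \hfill$\blacksquare$

\subsection{An Auxiliary Function}

Let $g$ be the standard Gaussian density, and write $\hat f(\xi)=\int f(x)e^{-\mathrm i\xi x}dx$. Put $T=2\pi/\Omega$.

\begin{lemma}\label{lem:ker}
For all large $\Omega$ there is a real even continuous function $k$ such that $k$ and $m=k*g$ satisfy
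\begin{gather}
m\ge0,\qquad \hat k^2\le\hat m,\qquad |k(x)|\le\frac{e^{-\Omega^2/4}}{1+x^2},\label{eq:k1}\\
Tm(0)=4\Omega^2e^{-\Omega^2},\qquad Tm(0)-\hat m(0)=2e^{-\Omega^2}-2e^{-4\Omega^2}.\label{eq:k2}
\end{gather}
\end{lemma}

\begin{IEEEproof}
Let $F(\xi)=e^{-\xi^2}$. On $[2,\infty)$ the function $F''$ is positive, decreasing and convex. By P\'olya's criterion, $\varphi(y)=F''(\Omega+|y|)$ has a nonnegative inverse Fourier transform. So does $(\Omega-|y|)_+$. Define $m$ and $k$ by
\[
\hat m(\xi)=\int(\Omega-|\xi-y|)_+\,\varphi(y)\,dy,\qquad \hat k(\xi)=\hat m(\xi)e^{\xi^2/2}.
\]
Then $m\ge0$ and $\hat m\ge0$. Further,
\[
Tm(0)=\frac1\Omega\int\hat m=\Omega\int\varphi=2\Omega|F'(\Omega)|,
\]
and
\[
Tm(0)-\hat m(0)=\int\min(|y|,\Omega)\varphi(y)\,dy=2F(\Omega)-2F(2\Omega).
\]
This proves (\ref{eq:k2}).

For $\xi\ge2$, the monotonicity of $F''$ gives
\[
\hat m(\xi)\le\int(\Omega+y-\xi)_+F''(\Omega+y)\,dy=F(\xi).
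\]
For $|\xi|\le2$ and large $\Omega$, we have $\hat m(\xi)\le\Omega\int\varphi\le e^{-4}\le F(\xi)$. Thus $\hat m\le F$ everywhere, and $\hat k^2=\hat m^2/F\le\hat m$.

Finally, let $\xi_*=\max(|\xi|,\Omega)$. Since $\hat m''(\xi)=\varphi(\xi-\Omega)-2\varphi(\xi)+\varphi(\xi+\Omega)$, we have $|\hat m''(\xi)|\le4F''(\xi_*)$. Integrating from infinity shows that $\hat m$, $\hat m'$ and $\hat m''$ are $O(\xi_*^4e^{-\xi_*^2})$. Hence $\hat k$, $\hat k'$ and $\hat k''$ are $O(\xi_*^6e^{-\xi_*^2/2})$, and
\[
(1+x^2)|k(x)|\le\int(|\hat k|+|\hat k''|)=O(\Omega^7e^{-\Omega^2/2}).
\]
This gives the last bound in (\ref{eq:k1}). The identity $m=k*g$ follows from $\hat m=\hat k\hat g$.
\end{IEEEproof}

\subsection{Proof of Proposition~\ref{prop:soft}}

Take $\Lambda=\lceil\Omega^{12}\rceil$, so that $\eta\le5\Omega^{-3}$. The entropy hypothesis says that $H(U|V)\le h'-\log T$ for large $n$. By (\ref{eq:loc}) and Jensen's inequality,
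\begin{equation}
\E[ar^2]\ge T(1-2\eta)-o(1),\qquad \E r\ge1-\eta-o(1).
\label{eq:jen}
\end{equation}

Extend $\mu_w$ and $\mu_w'$ periodically to the line. Let $c_w=\E[r|W=w]$, which is the mean density of $\mu_w'$. Define the $\ell$-periodic test function
\[
G_w=k*\mu_w'-c_w\hat m(0).
\]
Its mean over a period is zero, because $\hat k(0)=\hat m(0)$. The local mass bound on $\mu_w'$ and (\ref{eq:k1}) give $|k*\mu_w'|\le7\Lambda e^{-\Omega^2/4}$. Hence $|G_w|\le\theta:=14\Lambda e^{-\Omega^2/4}$, and $\theta<\frac12$ for large $\Omega$.

Put
\[
Q_w=\frac1\ell\int_{[0,\ell)}(m*\mu_w')\,d\mu_w'-c_w^2\hat m(0)=\sum_{\xi\ne0}\hat m(\xi)\,|\hat\mu_w'(\xi)|^2 ,
\]
where $\xi$ runs over $(2\pi/\ell)\Z$ and $\hat\mu_w'(\xi)=\ell^{-1}\int_{[0,\ell)}e^{-\mathrm i\xi u}\,d\mu_w'(u)$. We need three estimates. First, Parseval's identity and $\hat k^2\le\hat m$ give
\begin{equation}
\E\,G_W(\tilde Y)^2\le\E Q_W.
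\label{eq:e1}
\end{equation}
Second, given $W=w$, the law of $U$ on the circle is $\mu_w/\ell$. Since $m\ge0$ and $\mu_w\ge\mu_w'$,
\begin{equation}
\E\,(G_W*g)(U)\ge\E Q_W-\hat m(0)\,\E[c_W(1-c_W)]\ge\E Q_W-\eta\,\hat m(0)-o(1).
\label{eq:e2}
\end{equation}
Third, keeping only the diagonal terms in the integral defining $Q_w$ gives
\begin{equation}
\E Q_W\ge m(0)\,\E[ar^2]-\hat m(0)\ge\big(2-O(1/\Omega)\big)e^{-\Omega^2}-o(1),
\label{eq:e3}
\end{equation}
by (\ref{eq:jen}) and (\ref{eq:k2}).

Let $\mathcal D$ be the mean relative entropy of the conditional law of $Y$, given $(U,V)$, from the Gaussian law with mean $U$ and variance one. Since $\E(Y-U)^2\le1$,
\begin{equation}
h(Y|U,V)\le\tfrac12\log(2\pi e)-\mathcal D.
\label{eq:hD}
\end{equation}
The variable $W$ is a function of $(U,V)$. The variational formula for relative entropy, applied to $\log(1-G_W)$, therefore gives
\begin{align*}
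\mathcal D&\ge\E\log(1-G_W(Y))-\E\log\big(1-(G_W*g)(U)\big)\\
&\ge\E\log(1-G_W(\tilde Y))+\E\,(G_W*g)(U)-o(1).
\end{align*}
For $|x|\le\theta$ we have $\log(1-x)\ge-x-(\frac12+\theta)x^2$. Also $\E\,G_W(\tilde Y)=0$. Using (\ref{eq:e1})--(\ref{eq:e3}) and $\hat m(0)\le4\Omega^2e^{-\Omega^2}$, we obtain
\[
\mathcal D\ge(\tfrac12-\theta)\E Q_W-\eta\,\hat m(0)-o(1)\ge\Big(1-\frac C\Omega\Big)e^{-\Omega^2}-o(1)
\]
with an absolute constant $C$. The quantity $\mathcal D$ does not depend on $\ell$, so (\ref{eq:hD}) proves the proposition. \hfill$\blacksquare$

\end{document}
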